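# Online Pricing for Electric Vehicle Charging Reservations Without the Small-Demand Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reservations of electric vehicle (EV) chargers that have several cables and a limited output. The logarithmic competitive ratio of Tucker, Ferguson and Alizadeh requires every request to be small relative to a charger's capacities. We remove this requirement with a randomized pricing mechanism. Suppose that stays last at most $D$ slots, charging rates are integers up to $R$, valuations lie in $[1,V]$ and are at least twice the energy bill, and the guaranteed supply can charge one vehicle at full rate. Let $\rho$ measure the uncertainty of the solar forecast. If the supply varies by a bounded factor, the mechanism is $O(\rho\log(DVR)\log\log(DVR))$-competitive against an oblivious adversary, for any numbers of chargers and cables. A lower bound of $\Omega(\rho\log(DVR))$ holds for every online algorithm. Arbitrary supply profiles cost further logarithmic factors. For on/off charging we attain the optimal order in two cases, one with few cables and one with many.

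## I. INTRODUCTION

An EV is often parked for longer than it needs to charge. A facility can exploit this by connecting several vehicles to one piece of electric vehicle supply equipment (EVSE) and charging them in turn. If the facility takes reservations, it must commit to a cable and a charging schedule before it sees later requests.

Tucker, Ferguson and Alizadeh [1] give a pricing mechanism for this problem with a logarithmic competitive ratio, and [2] refines its treatment of solar energy. Paper [3] finds optimal prices for a single resource with a convex supply cost. Paper [4] proves an order-optimal logarithmic ratio for flexible EV charging with infinitesimal rates and unlimited chargers. Papers [5], [6] obtain logarithmic ratios for small requests with rigid schedules, and [7] determines the leading constant for rigid jobs as capacity grows.

These guarantees rely on small demands or large capacities. However, the hardware that motivates [1] charges one vehicle at a time, and the experiment in [1] has four cables per EVSE. At constant capacity, the deterministic bound of [8] is polynomial in the range of valuations. Paper [9] handles commitments under a slackness assumption, and [10] shows that commitment on arrival admits no bounded ratio in general. For rigid requests at small capacity, [11] obtains polylogarithmic ratios by serving a randomly chosen class of requests.

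In this paper we remove the small-demand assumption from the model of [1]. Requests may arrive in any order, may have no slack, and may use the whole output of an EVSE. Under the two assumptions of Section II, and for supply that varies by a bounded factor, our ratio is within a doubly logarithmic factor of the best possible. We know of no earlier guarantee of this order for flexible schedules at small capacity. The guarantee holds in expectation and has a large constant, so the deterministic mechanisms above remain preferable when demands are small.

We use exponential prices as in [12]. We also use the scheme of [13], in which requests are filtered, split online into feasible groups, and served if they belong to a randomly chosen group. For rigid unit-rate reservations, online interval coloring [14] would supply the groups. It does not apply here, because a schedule may consist of many pieces and must fit cable, charger and site limits at once. Our contribution is a way to price and group such schedules together.

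Section II states the model. Section III gives the mechanism and its guarantees. Section IV evaluates these guarantees against worst-case instances.

## II. PROBLEM MODEL

### A. Reservation System

Time is divided into slots $t=1,\dots,T$. Location $l$ has $M_l$ EVSEs, each with $C_l$ cables and an output of $E_l$ energy units per slot. These three numbers are arbitrary positive integers.

Solar generation $s_l(t)$ is free and is known only to lie in $[\underline s_l(t),\overline s_l(t)]$. Up to $G_l(t)$ further units can be bought at a price $\pi_l(t)\in[0,\bar\pi_l]$. The guaranteed and the largest possible usable supply are
$$\kappa_l(t)=\min\{M_lE_l,\lfloor \underline s_l(t)+G_l(t)\rfloor\},\qquad \bar\kappa_l(t)=\min\{M_lE_l,\lfloor \overline s_l(t)+G_l(t)\rfloor\}.$$

User $n$ has a *stay* $I_n$, which is an interval of $d_n\le D$ slots. She has a demand $h_n$ and a rate limit $R_n\le R$, both positive integers. She has a valuation $v_{nl}\in[1,V]$ for each location that she accepts. The bounds $D,R,V$ are known. Valuations are private, and the rest of a request is verifiable.

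Serving user $n$ means choosing one EVSE, holding one of its cables throughout $I_n$, and fixing a schedule $e_n(t)\in\{0,\dots,R_n\}$ on $I_n$ with total $h_n$. We assume throughout:

- **(A1)** $v_{nl}\ge 2\bar\pi_l h_n$.
- **(A2)** $\kappa_l(t)\ge\min\{R,E_l\}$.

The price function of [1] needs $L_g>\pi_l(t)$, which implies (A1) by the definition of $L_g$ in that paper. Assumption (A2) says that a lone vehicle can charge at full rate.

### B. Offline Problem

The offline problem is to choose users, EVSEs and schedules that maximize the welfare
$$\sum_{n\text{ served at }l}v_{nl}-\sum_{l,t}\pi_l(t)\,\big(y_l(t)-s_l(t)\big)^+,$$
where $y_l(t)$ is the energy delivered at location $l$ in slot $t$. In every slot, each EVSE may hold at most $C_l$ users and deliver at most $E_l$ units, and $y_l(t)\le s_l(t)+G_l(t)$. We denote the optimum by OPT.

An online mechanism answers each request immediately and irrevocably. Its schedules must be feasible for every solar outcome in the forecast intervals. It is *$\alpha$-competitive* if its expected welfare is at least $\mathrm{OPT}/\alpha$ for every request sequence and solar outcome fixed in advance.

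Two parameters describe the supply:
$$\rho=\max_{l,t}\frac{\bar\kappa_l(t)}{\kappa_l(t)},\qquad \nu=\max_{l,\ |t-t'|<4D}\frac{\kappa_l(t)}{\kappa_l(t')}.$$
The parameter $\rho$ corresponds to the forecast factor in [1, Prop. 2], and equals 1 for exact forecasts. The parameter $\nu$ measures variation over time. For example, $\nu\le2$ if the grid limit is a constant integer no smaller than the solar peak. We write
$$\Lambda=\log_2(2DVR\nu),\qquad \chi=\min\{\nu,\ \log_2(2D)\log_2(2\nu)\}.$$

## III. ONLINE PRICING MECHANISM

The mechanism records tentative sales in several virtual copies of the system, called *ledgers*. One ledger is secretly chosen to be *live*, and only its sales can become reservations. Set
$$K=\lceil\log_2(2^{12}D^4VR\nu)\rceil,\qquad \gamma=\min\{8\ln(2K),\ \max_l M_lC_l\}.$$
We omit the index $l$ when the location is fixed.

### A. Contract and Payment Design

**Frames.** Choose the integer $H$ with $2D\le 2^H<4D$, and draw a shift $\xi$ uniformly from $\{0,\dots,2^H-1\}$. A *node* is an interval $\xi+\{i2^j,\dots,(i+1)2^j-1\}$ with $i\in\mathbb Z$ and $0\le j\le H$. Under inclusion the nodes form binary trees, whose roots we call *blocks*.

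The *frame* $F_n$ is the node that contains $I_n$ and satisfies $2d_n\le|F_n|<4d_n$, if there is one. It exists with probability at least $1/2$, because a node boundary at that scale cuts $I_n$ with probability at most $(d_n-1)/(2d_n)$.

For a location and a block $B$ that meets the horizon, define
$$Q=\min_{t\in B}\kappa(t),\qquad A=\min\Big\{MC,\ \sum_{t\in B}\kappa(t)\Big\},$$
ignoring slots outside the horizon. Then $\bar\kappa(t)\le\rho\nu Q$ on $B$, and $A\le4D\nu Q$.

**Contracts.** Fix a user who has a frame and a location that she accepts. We drop the index $n$ and put $R'=\min\{R_n,E\}$. If $h>R'd$, she cannot be served there. Otherwise we define two forms of *contract*. Each contract $o$ has a rate profile $r_o(t)$ on $I$ and a *share* $b_o$.

*Flat contracts.* If $h\le d/8$, let $m=\lceil d/2\rceil$ and $r=h/m$. Otherwise let $r=\min\{R',\lceil 2h/d\rceil\}$ and $m=\lceil h/r\rceil$. A flat contract has rate $r$ on any $m$ slots of $I$, rate zero elsewhere, and share $r/Q$. These definitions give
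$$m\le d,\qquad rd\le 8h,\qquad m>\lceil d/2\rceil\ \Longrightarrow\ r=R'\text{ and }h>r(m-1). \tag{1}$$

*The proportional contract.* Let $\hat\kappa(t)$ be $\kappa(t)$ rounded down to a power of two. Let $x$ be the least number with
$$\sum_{t\in I}\min\{R',x\hat\kappa(t)\}=h. \tag{2}$$
The rate $r_o(t)$ is the summand at $t$, rounded up to an integer if it exceeds $1/4$. The share is $b_o=\max_t r_o(t)/\kappa(t)$, which is at most $4x$.

Using (A2), every contract satisfies
$$r_o(t)\in[0,\tfrac14]\cup\{1,\dots,R'\},\quad \sum_t r_o(t)\ge h,\quad r_o(t)\le b_o\kappa(t),\quad b_o\le R'/Q\le1. \tag{3}$$

Let $S_o$ be the support of $r_o$, and let $a_o=\max_t r_o(t)$ be its *peak*. We divide contracts into four classes, each with its own $K$ ledgers:

1. $a_o\le1/4$.
2. $a_o\ge1$ and $b_o>1/2$.
3. $a_o\ge1$, $b_o\le1/2$ and $a_o\le E/2$.
4. $a_o\ge1$, $b_o\le1/2$ and $a_o>E/2$.

All flat contracts of one user at one location have the same class.

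The *size* of a contract at a node $w\subseteq F$ is
$$\sigma_o(w)=\frac1A\,\mathbf 1[w\cap I\neq\emptyset]+b_o\,\mathbf 1[w\cap S_o\ne\emptyset], \tag{4}$$
and its size at every other node is zero. The first term accounts for cables and the second for energy. Inside $F$, the size at a node is at least the size at each of its children. Every nonzero size satisfies
$$1/A\le\sigma_o(w)\le 1/A+R/Q\le 5DR\nu/A. \tag{5}$$

**Payments.** For each location and class, every node $w$ has an integer *level* $z(w)$ and a set $X(w)\subseteq\{1,\dots,K\}$ of *closed* ledgers. Initially $z(w)=0$ and $X(w)=\emptyset$. The *load* $\lambda_k(w)$ is the total size at $w$ of the contracts recorded for that location in ledger $k$ of that class.

The price of a node and the congestion charge of a contract are
$$P(w)=\frac{A}{2^7D^2R\nu}\cdot\frac{2^{z(w)}}{|w|},\qquad p(o)=\sum_w\sigma_o(w)P(w). \tag{6}$$
A user admitted under contract $o$ pays $\bar\pi h+p(o)$.

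### B. Online Mechanism

A contract with frame $F$ is directed to a ledger $k(F)\notin X(F)$, chosen from the state of its location and class. Find the lowest ancestor $w$ of $F$ with $X(w)\ne X(F)$, and take the least index in $X(w)\setminus X(F)$. If there is no such ancestor, take the least index outside $X(F)$. This rule reuses a ledger that is already closed nearby, which keeps the other ledgers available for longer stays.

**Algorithm 1: LedgerReservation**

Draw $\xi$. Secretly draw the live ledger uniformly from all $4K$ ledgers, and draw independent uniform variables $U_t\in[0,1)$. For each user $n$:

1. If she has no frame, reject her. Otherwise let $F=F_n$.
2. Offer every contract $o$ whose ledger $k=k(F)$ has $\lambda_k(F)\le1/8$.
3. If no offer has positive surplus $v_{nl}-\bar\pi_lh_n-p(o)$, reject her. Otherwise record an offer $o$ of largest surplus in its ledger $k$. Let $u_n$ be this surplus and let $p_n=p(o)$.
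4. Draw a fresh uniform $\omega\in(0,1]$ and let $W=\{w:\gamma\sigma_o(w)\ge\omega\}$. For each $w\in W$, add $k$ to $X(w)$ and increase $z(w)$ by one.
5. For each strict ancestor $w$ of $F$, add $k$ to $X(w)$ and replace $z(w)$ by $\max\{z(w),z(F)\}$.
6. Give $o$ an EVSE and energy entitlements as in Lemma 2 below. Let $\beta_o$ be the probability, over the $U_t$, that the entitlements total at least $h_n$.
7. Admit her if the ledger is live, the entitlements total at least $h_n$, and a fresh coin with success probability $1/(2\beta_o)$ succeeds. In that case book $h_n$ of the entitled units and collect the payment. Otherwise reject her.

We set $u_n=p_n=0$ if no contract is recorded. A recorded contract stays in its ledger whatever happens in step 7. Steps 1–5 never use the secret draws.

**Proposition 1.** *Under (A1) and (A2), for all $M_l,C_l,E_l\ge1$, Algorithm 1 is feasible and $\alpha$-competitive with*
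$$\alpha\le 2\cdot10^5\,\rho\,\chi\,\gamma K=O\big(\rho\,\chi\,\Lambda\log(2\Lambda)\big).$$
*In particular, $\alpha=O(\rho\Lambda\log(2\Lambda))$ when $\nu$ is bounded. Every payment covers the user's energy at the highest grid price and is at most her valuation. Reporting true valuations maximizes the expected utility of a user who has no information about the secret draws.*

The proof uses four lemmas. The first shows that $K$ ledgers per class suffice and that price increases are covered by congestion charges. Let $\Phi$ be the total increase of $P(w)$ over the run, summed over all locations, classes and nodes.

**Lemma 1.** *The ledger $k(F)$ is always well defined. For every fixed $\xi$:*

*(a) At the initial prices, every contract has $p(o)\le1/4$.*

*(b) $\mathbb E\,\Phi\le2\gamma\,\mathbb E\sum_n p_n$.*

*(c) Fix a user, location, class and node $F$. With probability at least $1/2$, every $k\notin X(F)$ has $\lambda_k(F)\le1/8$ when that user arrives.*

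*Proof.* We maintain the invariants
$$X(w)\subseteq X(w')\ \text{ and }\ z(w)\le z(w')\ \text{ for }w\subseteq w',\qquad |X(w)|\le z(w)+\log_2|w|.$$
The set $W$ is closed under taking ancestors inside $F$, so steps 4 and 5 preserve the first two invariants. Step 4 preserves the third.

Suppose that $k$ is new to a strict ancestor $w$ of $F$. By the choice of $k(F)$, we had $X(w)=X(F)$ before the sale. In terms of the values before the sale, the new size of $X(w)$ is
$$|X(F)|+1\le z(F)+\log_2|F|+1\le z(w)+\log_2|w|.$$
Thus step 5 also preserves the third invariant.

If $w\in W$, then (5) and (6) give $V\ge p(o)\ge 2^{z(w)}/(2^9D^3R\nu)$ before the update. Step 5 only copies levels. Hence $2^{z(w)}\le2^{10}D^3VR\nu$ at all times. Since $|w|<4D$, the third invariant gives $|X(w)|<K$, so $k(F)$ exists.

(a) We have $\sum_{w\subseteq F}1/|w|\le\frac43|F|<\frac{16}3D$. By (5) and (6), the initial charge is at most $80/384<1/4$.

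(b) Step 4 raises the total price by $\sum_{w\in W}P(w)$. Step 5 raises a level only if $F\in W$ and that level was equal to the old $z(F)$. Node lengths double along the ancestors, so the resulting price increases sum to at most the old $P(F)$. The total increase is therefore at most $2\sum_{w\in W}P(w)$. Since $\Pr(w\in W)\le\gamma\sigma_o(w)$, its conditional expectation is at most $2\gamma p(o)$.

(c) If $\gamma=\max_lM_lC_l$, then $\gamma\ge A$. By (5), a contract of positive size at $F$ then closes its ledger at $F$, so open ledgers have zero load.

Otherwise $\gamma=8\ln(2K)$. Consider the process $\mathbf 1[k\notin X(F)]\,e^{\gamma\lambda_k(F)}$, which starts at 1. When a contract of size $\sigma$ at $F$ is recorded in ledger $k$, the process is multiplied in conditional expectation by at most
$$(1-\min\{1,\gamma\sigma\})\,e^{\gamma\sigma}\le1.$$
Nothing else increases it. By Markov's inequality, the probability that $k$ is open with load above $1/8$ is at most $e^{-\gamma/8}=1/(2K)$. A union bound over $k$ completes the proof. ∎

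Next we show that every ledger can be implemented physically. The construction for classes 2–4 is standard systematic rounding.

**Lemma 2.** *Each recorded contract can be given, online, an EVSE and an integer entitlement of at most $R_n$ units in each slot of its stay, with the following properties. Within each ledger, the cable limits, the EVSE outputs and the supplies $\kappa_l(t)$ are respected for all values of the $U_t$. Moreover, $\beta_o\ge1/2$.*

*Proof.* Given the recorded contracts, the entitlement in slot $t$ will be a function of $U_t$ alone. It equals $r_o(t)$ if this rate is an integer. Otherwise it is a zero–one variable with mean $2r_o(t)\le1/2$. We proceed in the order of recording.

Suppose that $o$ has frame $F$ and enters ledger $k$. Let $\mathcal P$ be the set of earlier contracts in this ledger and location whose stays meet $F$. Let $\mathcal S\subseteq\mathcal P$ contain those whose supports meet $F$.

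The frame of a contract in $\mathcal P$ cannot lie strictly inside $F$, because step 5 would then have closed $k$ at $F$. That frame therefore contains $F$, and step 2 gives
$$|\mathcal P|/A+\sum_{o'\in\mathcal S}b_{o'}=\lambda_k(F)\le1/8. \tag{7}$$
We have $A\le MC$ and $a_{o'}\le b_{o'}ME$. Averaging over the $M$ EVSEs, we find an EVSE $i$ whose assigned subsets $\mathcal P_i$ and $\mathcal S_i$ satisfy
$$|\mathcal P_i|/C+\sum_{o'\in\mathcal S_i}a_{o'}/E\le1/8. \tag{8}$$
Assign $o$ to $i$. Since $|\mathcal P_i|<C$, the cable limit holds. Now fix $t\in S_o$. By (3) and (7), the earlier entitlements at the location have total mean at most $\kappa(t)/4$ in this slot.

*Class 1.* By (8), the earlier entitlements at EVSE $i$ have total mean at most $E/4$. By Markov's inequality, the values of $U_t$ for which the location or the EVSE is full have measure at most $1/2$. Entitle $o$ to one unit on a set of measure $2r_o(t)$ among the remaining values.

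*Classes 2–4.* Here an entitlement never exceeds the contract's peak. In class 2, (7) forces $\mathcal S=\emptyset$. In class 3, the relevant peaks at EVSE $i$ sum to at most $E/8+E/2$. In class 4, (8) forces $\mathcal S_i=\emptyset$. In each case the EVSE output is respected.

The new mean entitlement is at most $\kappa(t)$ in class 2, and at most $\kappa(t)/2$ in classes 3 and 4. Hence all the means, including the new one, sum to at most $\kappa(t)$. Lay them end to end as half-open segments in $[0,\kappa(t))$. Give each contract one unit for each point of $U_t+\mathbb Z$ in its segment. This yields the required distributions and uses at most $\kappa(t)$ units.

Finally, let $\mu$ be the sum of the noninteger rates of $o$, and let $Z$ be its total entitlement in those slots. The integer rates supply at least $h-\mu$ units, so a shortfall implies $Z\le\mu-1$. The variable $Z$ has mean $2\mu$ and variance at most $2\mu$. By Chebyshev's inequality, a shortfall has probability at most $2\mu/(\mu+1)^2\le1/2$. ∎

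It remains to compare contracts with the offline schedules. A contract pays for every node of its frame that its support meets, so it cannot simply copy a fragmented offline schedule. We use the following expansion of sets. A similar expansion is used by Chen, Megow and Schewior [15] to shrink scheduling windows at a constant loss.

**Lemma 3.** *Every finite $Y\subset\mathbb Z$ has a superset $Y^+$ with $|Y^+|\le3|Y|$ such that each interval $I$ satisfies*
$$I\subseteq Y^+\qquad\text{or}\qquad 2|Y\cap I|\le|Y^+\cap I|<|I|.$$

*Proof.* Give each $y\in Y$ in turn a right partner, namely the nearest integer to its right that is outside $Y$ and is not yet a right partner. Separately assign left partners in the same way. Let $Y^+$ consist of $Y$ and all partners.

Suppose that $t\in I\setminus Y^+$. Each $y\in Y\cap I$ with $y<t$ has its right partner in $(y,t)$. Each with $y>t$ has its left partner in $(t,y)$. These partners are distinct elements of $I\setminus Y$, which gives the second alternative. ∎

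**Lemma 4.** *Fix $\xi$, a location and a block $B$. Let $\mathcal N$ be any set of users with frames in $B$ who are served at that location by a feasible offline solution. Let $\Delta(w)\ge0$ be weights on the nodes of $B$, with sum $\|\Delta\|$. For contracts $o_n$, put*
$$\Gamma=\sum_{n\in\mathcal N}\sum_w\sigma_{o_n}(w)\Delta(w).$$

*(a) The proportional contracts give $\Gamma\le165\,\rho\log_2(2D)\log_2(2\nu)\,\|\Delta\|$.*

*(b) Some choice of flat contracts gives $\Gamma\le677\,\rho\nu\,\|\Delta\|$.*

*Proof.* Write $e_n^*$ for the offline schedules. For a function $f$ on slots, write $f(J)=\sum_{t\in J}f(t)$.

In each node $w$, mark the first slot of each quarter and the last slot of $w$. If $|w|<4$, mark all its slots. If $w\subseteq F_n$ and $I_n$ meets $w$, then $d_n>|w|/4$, so $I_n$ contains one of these at most five marks.

At most $MC$ stays of $\mathcal N$ contain a given slot. Also $|\mathcal N|\le\rho\,\kappa(B)$, because every user receives at least one unit in $B$. Hence at most $\rho A$ stays contain a given slot. The cable terms of (4) therefore contribute at most $5\rho\|\Delta\|$ to $\Gamma$. We now bound the energy terms.

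(a) Let $J_n=\{t\in I_n:x_n\hat\kappa(t)\le R_n'\}$. This set is nonempty by the minimality of $x_n$. Since $e_n^*(t)\le R'_n$, equation (2) gives
$$e_n^*(J_n)\ge h_n-R'_n|I_n\setminus J_n|=x_n\hat\kappa(J_n).$$

Fix a slot $t_0$. Let $N(t)$ count the slots $t'$ between $t_0$ and $t$, inclusive, with $\hat\kappa(t')=\hat\kappa(t)$. If $t_0\in I_n$ and $t\in J_n$, all these slots belong to $J_n$, so $\hat\kappa(J_n)\ge N(t)\hat\kappa(t)$. Using $\sum_ne_n^*(t)\le2\rho\hat\kappa(t)$, we obtain
$$\sum_{n:\,t_0\in I_n}x_n\le\sum_{n:\,t_0\in I_n}\ \sum_{t\in J_n}\frac{e_n^*(t)}{N(t)\hat\kappa(t)}\le\sum_{t\in B,\ |t-t_0|<D}\frac{2\rho}{N(t)}.$$

The function $\hat\kappa$ takes at most $2+\log_2\nu$ values on $B$. For each value and each side of $t_0$, the terms $1/N(t)$ sum to at most $1+\ln D$. The last expression is thus at most $8\rho\log_2(2D)\log_2(2\nu)$. Shares are at most $4x_n$, and each node has at most five marks. This proves (a).

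(b) For $t\in\mathbb Z$ define
$$g(t)=\sum_{w:\ \operatorname{dist}(t,w)\le3|w|}\frac{\Delta(w)}{|w|},\qquad\text{so that}\qquad\sum_t g(t)=7\|\Delta\|.$$
Choose as the support $S_n$ the $m_n$ slots of $I_n$ with the smallest values of $g$, and let $\tau_n$ be the largest of these values. Call a node $w\subseteq F_n$ *touched* if it meets $S_n$. We claim that
$$\sum_{w\text{ touched}}\Delta(w)\le4\sum_{t\in I_n}\min\{g(t),\tau_n\}. \tag{9}$$

A touched node $w$ is within distance $|w|$ of at least $\min\{|w|,d_n\}\ge|w|/4$ slots of $I_n$. It therefore suffices to fix $t\in I_n$ and show that the touched nodes with $\operatorname{dist}(t,w)\le|w|$ satisfy $\sum\Delta(w)/|w|\le\min\{g(t),\tau_n\}$.

The bound $g(t)$ is immediate. For the other bound, let $w_0$ be a smallest such node and take $t'\in w_0\cap S_n$. Then $|t-t'|\le2|w_0|$, so each of these nodes has $\operatorname{dist}(t',w)\le3|w|$. The sum is thus at most $g(t')\le\tau_n$, which proves (9).

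Now let $Y_\theta=\{t:g(t)>\theta\}$ for $\theta\ge0$. Suppose that $\theta<\tau_n$, and put $q=|Y_\theta\cap I_n|$. Then $q\ge d_n-m_n+1$. We claim that
$$r_nq\le8\,e_n^*(Y_\theta^+). \tag{10}$$

If $I_n\subseteq Y_\theta^+$, this follows from $r_nd_n\le8h_n$. Otherwise Lemma 3 gives $q<d_n/2$, so $m_n>\lceil d_n/2\rceil$. By (1), $r_n=R_n'$ and $h_n>r_n(d_n-q)$. At most $d_n-2q$ slots of $I_n$ lie outside $Y_\theta^+$, and each supplies at most $r_n$ units. Hence $e_n^*(Y_\theta^+)>r_nq$, which proves (10).

The users in $\mathcal N$ receive at most $\rho\nu Q$ units per slot. By (10) and $|Y_\theta^+|\le3|Y_\theta|$,
$$\begin{aligned}\sum_nr_n\sum_{t\in I_n}\min\{g(t),\tau_n\}&=\int_0^\infty\sum_{n:\,\tau_n>\theta}r_n|Y_\theta\cap I_n|\,d\theta\\&\le24\rho\nu Q\int_0^\infty|Y_\theta|\,d\theta=168\rho\nu Q\|\Delta\|.\end{aligned}$$
The shares are $r_n/Q$, so by (9) the energy terms contribute at most $672\rho\nu\|\Delta\|$. This proves (b). ∎

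*Proof of Proposition 1.* Feasibility follows from Lemma 2, and the payment bounds follow from step 3.

Condition on $\xi$ and on all draws in step 4. This fixes the recorded contracts, and each leads to admission with probability exactly
$$\frac1{4K}\cdot\beta_o\cdot\frac1{2\beta_o}=\frac1{8K}.$$
A user's offers and their prices do not depend on her reported valuations. Since every offer would be admitted with the same probability, a truthful report maximizes her expected utility. Energy costs at most $\bar\pi_l$ per unit, so the welfare ALG satisfies
$$\mathbb E\,\mathrm{ALG}\ge\frac1{8K}\,\mathbb E\sum_n(u_n+p_n). \tag{11}$$

Fix an optimal offline solution, and now condition on $\xi$ only. Let $\mathcal N^*$ be the set of its users who have frames, and let $v_n$ be user $n$'s valuation at her offline location. We compare with flat contracts at that location if $\chi=\nu$, and with proportional contracts otherwise. This determines the location, frame and class of each comparison contract before the run.

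Let $\Delta(w)$ be the final price minus the initial price. Apply Lemma 4 separately to each location, block and class. For every outcome of the run, we obtain contracts $o_n$ with
$$\sum_{n\in\mathcal N^*}\sum_w\sigma_{o_n}(w)\Delta(w)\le700\rho\chi\Phi.$$

Let $\mathcal E_n$ be the event of Lemma 1(c) for user $n$ and the location, class and frame of $o_n$. On this event $o_n$ is offered, whatever its support. Prices never decrease, so (A1), Lemma 1(a) and $v_n\ge1$ give
$$u_n\ge\mathbf 1[\mathcal E_n]\,\frac{v_n}4-\sum_w\sigma_{o_n}(w)\Delta(w).$$
Summing over $\mathcal N^*$ and applying Lemma 1(b) and (c), we get
$$\frac18\sum_{n\in\mathcal N^*}v_n\le1400\rho\chi\gamma\ \mathbb E\Big[\sum_n(u_n+p_n)\,\Big|\,\xi\Big].$$

Each user has a frame with probability at least $1/2$, and costs are nonnegative. The left side therefore has expectation at least $\mathrm{OPT}/16$. Together with (11), this gives $\alpha\le179200\,\rho\chi\gamma K$. ∎

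The factor $\log(2\Lambda)$ comes only from the union bound in Lemma 1(c). For on/off charging, which is the setting of the experiment in [1], it can be removed when cables are either few or plentiful.

**Proposition 2.** *Assume (A1), (A2) and $R=1$. There are feasible mechanisms with the payment and incentive properties of Proposition 1 and the following competitive ratios:*

*(a) $O(\max_lC_l\cdot\log(2DV))$, if $\kappa_l(t)=M_lE_l$ for all $l,t$.*

*(b) $O(\rho\nu\Lambda)$, if $C_l\ge2DE_l$ for all $l$.*

*Proof.* (a) Treat each EVSE as a separate location with supply $E_l$. Then $\rho=\nu=1$ and $\gamma\le\max_lC_l$. The proof of Proposition 1 applies, because its only use of the energy cost is that it lies between zero and $\bar\pi_l$ per unit.

(b) For each location and block, designate $Q$ unit *outlets*, at most $E$ on each EVSE. It suffices to sell each slot of each outlet at most once per ledger. The energy limits then hold. The cable limits also hold, because every user parked at an EVSE in slot $t$ receives a unit in the $2D-1$ slots around $t$.

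We reject users without frames and use two families of $K$ ledgers. One of the $2K$ ledgers is chosen uniformly to be live, and all its sales are admitted. As before, each user takes the offer of largest positive surplus, and her payment includes $\bar\pi h_n$.

*Users with $h_n>d_n/8$* are offered their flat contracts, which have rate 1, at every outlet. In the first family, run steps 2–5 with a separate state for each outlet. Use $A=\gamma=1$, and sizes $\sigma_o(w)=\mathbf 1[w\cap S_o\ne\emptyset]$ for $w\subseteq F$.

These sizes are monotone and lie between $1/A$ and $5DR\nu/A$. So $k(F)$ exists, and Lemma 1(a) and (b) hold with the same proofs. Any earlier sale of a slot of $F$ at an outlet has closed its ledger at $F$, through step 4 or step 5. Hence every contract is offered and fits.

A user's surplus is at least its average over the $Q$ outlets for any fixed support. Apply Lemma 4(b), with $\Delta(w)$ equal to the sum of the price increases at $w$ over all outlets. For the offline users of this type who have frames, we obtain
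$$\sum_n v_n/4\le\sum_nu_n+677\rho\nu\Phi,$$
where $\Phi$ is at most twice the total congestion charge in this family.

*Users with $h_n\le d_n/8$* use the second family. They may buy any $h_n$ unsold slots of their stay at one outlet in ledger $k$, for a congestion charge of $\phi_k=2^k/(8D)$ per slot. Ledger $K$ stays empty, because $\phi_K>V$. Let $Y_{ik}$ be the final set of slots sold at outlet $i$ in ledger $k$.

Consider the least $k$ available to user $n$ at outlet $i$. If $k=1$, her charge is at most $1/4$. Otherwise $Y_{i,k-1}$ contains more than half of $I_n$, so $I_n\subseteq Y_{i,k-1}^+$ by Lemma 3. Her cheapest charge at outlet $i$ is therefore at most
$$\tfrac14+\sum_k2\phi_kh_n\mathbf 1[I_n\subseteq Y_{ik}^+].$$

The offline users in this location and block with $I_n\subseteq Y_{ik}^+$ have total demand at most $3\rho\nu Q|Y_{ik}|$. Averaging over the outlets and summing over the offline users of this type gives
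$$\sum_nv_n/4\le\sum_nu_n+6\rho\nu\sum_{i,k}\phi_k|Y_{ik}|.$$
The last sum is the total congestion charge in this family.

Adding the two bounds over all locations and blocks, and averaging over $\xi$, gives $\mathrm{OPT}=O(\rho\nu)\,\mathbb E\sum_n(u_n+p_n)$. Each sale is admitted with probability $1/(2K)$, which proves both the ratio and the incentive property. ∎

## IV. WORST-CASE EVALUATION

We now compare the guarantees with what any online algorithm can achieve. The argument follows the classical lower bounds for interval scheduling [16] and online knapsack [17]. We include it to show the joint dependence on the parameters.

**Proposition 3.** *Let $D,V,R$ be powers of two, and let $\rho\ge1$ and $C\ge R$ be integers. There is a system with these parameters and $\nu=1$, satisfying (A1) and (A2), on which every randomized online algorithm has ratio at least $\frac\rho2\log_2(2DVR)$. If $\rho=R=1$, every deterministic algorithm has ratio at least $DV$.*

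*Proof.* Take one location with $T=D$, $M=\rho$, $E=G(t)=R$ and free energy. The forecast interval is $[0,(\rho-1)R]$, and the actual generation is its upper end. All requests are submitted before the first slot. An online algorithm can therefore promise at most $DR$ units in total.

Requests arrive in phases $i=0,\dots,J$, where $J=\log_2(DVR)$. Within a phase, all requests have the same duration $d$, rate limit $r$, demand $dr$ and valuation $v$, and together they tile the output of all EVSEs. Phase 0 has $(d,r,v)=(D,R,1)$. Each later phase halves $d$, halves $r$ or doubles $v$, ending at $(1,1,V)$.

A unit of energy in phase $i$ is worth $2^i/(DR)$. If the sequence stops after phase $i$, then $\mathrm{OPT}\ge\rho2^i$. Let $x_i$ be the expected energy promised in phase $i$, divided by $DR$, so that $\sum_ix_i\le1$. An $\alpha$-competitive algorithm must satisfy
$$\sum_{j\le i}2^{j-i}x_j\ge\rho/\alpha\qquad(0\le i\le J).$$
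Summing over $i$ gives $2\ge(J+1)\rho/\alpha$, which is the first claim.

Now let $\rho=R=1$. A deterministic algorithm with finite ratio must accept a first request of value 1 that needs all $D$ slots. It must then reject $D$ disjoint one-slot requests of value $V$. ∎

Randomization is thus necessary for a polylogarithmic ratio at small capacity. For bounded $\nu$, Proposition 1 is within a factor $O(\log(2\Lambda))$ of the best worst-case ratio. Proposition 2(a) has optimal order when the number of cables per EVSE is bounded, and Proposition 2(b) has optimal order when $\nu$ is bounded.

## V. CONCLUSION

We removed the small-demand assumption from the competitive analysis of EVSE reservations. Under (A1) and (A2), and with boundedly varying supply, the best randomized ratio in the worst case over all capacities lies between $\Omega(\rho\Lambda)$ and $O(\rho\Lambda\log(2\Lambda))$. We have not determined whether the factor $\log(2\Lambda)$ is needed in general, or whether the factor $\chi$ is needed for strongly varying supply. The mechanism rejects most users even under light demand, so retaining its guarantee while performing well on typical days also remains open.
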